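\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fedavg}{\textsc{FedAvg}}
\newcommand{\fedsgd}{\textsc{FedSGD}}
\newcommand{\fedprox}{\textsc{FedProx}}

\title{The Price of Non-Conservatism: Tight Round Complexity for Federated Learning with Stateless Gradient-Span Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

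\begin{document}
\maketitle

\begin{abstract}
We study what federated learning can gain by combining local training with an accelerated server. When local gradient descent produces conservative vector fields, the two gains multiply: with $k\le\kappa$ local steps on losses of condition number $\kappa$, the fixed point is reached to relative accuracy $\varepsilon$ in $O(\sqrt{\kappa/k}\,\log(1/\varepsilon))$ rounds. We show that this fails for general smooth, strongly convex losses, even if both optimizers are redesigned. We allow deterministic, stateless clients that make $k$ gradient queries and move in the span of those gradients, and deterministic servers that see only the average update. If the client's coefficients are adaptive, we impose mild continuity conditions on both. For $k\le\kappa/2$, in high dimension and with no bound on heterogeneity, the optimal number of rounds is $\Theta(\min\{\sqrt\kappa,\kappa/k\}\log(1/\varepsilon))$. It is attained either by acceleration without local steps or by local steps without acceleration. The lower bound holds for two clients whose average loss is minimized at a fixed point. We also quantify the non-conservatism that local training requires. For a fixed angle $\theta<\pi/2$ and $k$ up to a small multiple of $\kappa$, the best such client whose Jacobians have numerical range within angle $\theta$ of the positive axis improves the condition number by a factor $\Theta(k^{2\theta/\pi})$.
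\end{abstract}

\section{Introduction}

In this work, we consider vector fields built from several successive evaluations of a gradient. The basic example is $I-(I-\gamma\nabla f)^k$, the update that a client computes in federated averaging (\fedavg) \citep{mcmahan2017}. \citet{charles2021iterated} asked when such fields are conservative, that is, when they are themselves gradients. They showed that if the first $k$ iterates of each client's gradient step are conservative, then the average update is the gradient of a surrogate loss. For a suitable $\gamma$ the surrogate has condition number $O(1+\kappa/k)$, where $\kappa$ is that of the client losses. An accelerated server then reaches its minimizer in $O(\sqrt{1+\kappa/k}\,\log(1/\varepsilon))$ rounds.

Conservatism is a strong restriction on the losses. However, a practitioner also chooses the client optimizer and the server optimizer, and might hope that a good pair recovers this rate for all losses. We show that, in a broad class, no pair does.

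\paragraph{Notation.} Fix $0<\alpha<\beta$ and let $\kappa=\beta/\alpha$. We write $\F(\R^n)$ for the set of $\mathcal C^\infty$ functions $f:\R^n\to\R$ with $\alpha I\preceq\nabla^2f\preceq\beta I$. The Jacobian of a vector field $V$ is $J(V)$, the orthogonal projection onto a subspace $E$ is $P_E$, and the all-ones vector is $\one$. The conjugate transpose of $v$ is $v^\dagger$. The \emph{numerical range} of a matrix $A$ is the set of values $v^\dagger Av$ over complex unit vectors $v$. We identify $\C^m$ with $\R^{2m}$, so that Hermitian matrices become symmetric ones. The numerical range of a complex matrix is contained in that of the corresponding real matrix.

\paragraph{Summary.} Our main question is the following.

\begin{question}\label{q:rounds}
If each client may evaluate $k$ gradients per round, how quickly can the best pair of client and server optimizers reach a fixed point?
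\end{question}

For the deterministic, stateless clients and the servers defined in Section~\ref{sec:fl}, and for $1\le k<\kappa$, we show that in high dimension the worst-case error after $t$ rounds is at least $\rho_k(\kappa)^t$ times the initial error, where
\begin{equation}\label{eq:rho}
\rho_k(\kappa):=\frac{\kappa-\sqrt{\kappa+k(k-1)}}{\kappa+\sqrt{\kappa+k(k-1)}}
\end{equation}
(Theorem~\ref{thm:main}). At $k=1$ this is the classical bound $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $k\le\kappa/2$, it determines the round complexity up to a constant factor (Corollary~\ref{cor:rounds}). Up to $\sqrt\kappa$ local steps save at most a constant factor over a single step. When $\sqrt\kappa\ll k\ll\kappa$, plain \fedavg{} is optimal, including the leading constant in its exponent. Like the convergence results of \citet{charles2021iterated}, these statements place no bound on client heterogeneity.

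The obstruction is that useful local training creates rotation. This raises a second question.

\begin{question}\label{q:angle}
How far from conservative must a client update be in order to improve the condition number?
\end{question}

We measure non-conservatism by the angle $\theta$ of the numerical range of the Jacobian. For $k$ up to a multiple of $\kappa$ that depends on $\theta$, the best improvement is $k^{2\theta/\pi}$ up to absolute constants (Theorem~\ref{thm:angle}). Both answers come from one family of Hessians, which works against all of these clients at once.

\section{Clients and Servers in Federated Learning}\label{sec:fl}

We use a deterministic, full-participation version of the framework of \citet{reddi2021}, in which the client and server optimizers are chosen separately.

\begin{definition}\label{def:client}
Given a loss $f$ and a model $x$, a \emph{$k$-step client} computes
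\begin{equation}\label{eq:client}
y_j=x-\sum_{i<j}a_{ji}\nabla f(y_i),\qquad 1\le j\le k+1,
\end{equation}
and returns $U_f(x):=x-y_{k+1}$. The row of real coefficients $a_j=(a_{ji})_{i<j}$ is a function of the values $f(y_i)$ and the Gram matrix of the gradients $\nabla f(y_i)$, $i<j$. This function is continuous on a dense open subset of its domain. The client is \emph{fixed-step} if all rows are constant.
\end{definition}

We adopt the convention that the rows $a_1,\dots,a_k$, padded with zeros, are always distinct. This only forbids repeating a query, and a client that needs fewer than $k$ queries can make idle ones. Note that clients commute with translations and orthogonal maps of $\R^n$.

Given losses $f_1,\dots,f_C\in\F(\R^n)$ with average $f_{avg}$, the \emph{server vector field} is
\[
V_s:=\frac1C\sum_{c=1}^CU_{f_c}.
\]
Its zeros are the fixed points of the method.

\begin{definition}
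A \emph{server} consists of an initial model $x_0$ and arbitrary maps $S_t$, which generate
\[
x_{t+1}=S_t\big(V_s(x_0),\dots,V_s(x_t)\big).
\]
It is \emph{stable} if each $S_t$ tends to $x_0$ as its arguments tend to $0$. A client and a server form an \emph{admissible pair} if the client is fixed-step or the server is stable.
\end{definition}

Both optimizers may depend on $\alpha$, $\beta$, $k$, $n$ and the total number of rounds. The server need not move in the span of the updates that it receives.

In general, the minimizer $x^*$ of $f_{avg}$ is not a fixed point. We call the losses \emph{unbiased} for the client if $V_s(x^*)=0$. This is a favorable case for local training. \citet{wang2022} report that it nearly holds for \fedavg{} on several real tasks, and propose this as an explanation of the method's success. Our lower bound uses only unbiased losses, so it concerns speed and does not rely on convergence to a wrong point.

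\subsection{Examples}

\paragraph{Local Gradient Descent.} Taking $a_{ji}=\gamma$ gives $U_f=I-(I-\gamma\nabla f)^k$. With the server $x_{t+1}=x_t-V_s(x_t)$, this is \fedavg. Returning $U_f=\nabla f$ instead gives \fedsgd.

\paragraph{Other Fixed-Step Clients.} Local learning rate schedules, heavy-ball momentum and Nesterov momentum give fixed-step clients. So does running any of these for $k$ steps on the proximal subproblem of \fedprox{} \citep{li2020}. Such clients may be paired with any server.

\paragraph{Adaptive Clients.} Clipping by norm, backtracking line search and L-BFGS, each with a budget of $k$ queries, have semialgebraic coefficients. They therefore satisfy the continuity condition. They may be paired with any stable server, such as a momentum method with prescribed parameters or Adam with a positive constant in its denominator.

\paragraph{Non-examples.} Definition~\ref{def:client} excludes coordinatewise client optimizers, clients that change from round to round, and clients that keep state between rounds, as in \citet{karimireddy2020}.

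\section{Prescribing Hessians Along a Local Trajectory}\label{sec:plant}

A client with a nonzero gradient travels away from the server's model, even when that model is a fixed point. Its queries can therefore meet unrelated Hessians. In this section we show that these Hessians may be chosen freely. Related constructions were used by \citet{yuan2020} and \citet{attia2021} to prove that Nesterov's method is unstable. Treating the stages of a method as independent also goes back to the stability theory of Runge--Kutta schemes \citep{burrage1979}.

Fix $L\in(1,\kappa)$. Running a client on a fixed positive multiple of $f$ is the same as running another client on $f$. We may therefore rescale and assume that
\begin{equation}\label{eq:normal}
\alpha<1<L<\beta.
\end{equation}
Write $\R^n=D\oplus E$, an orthogonal sum with $\dim D=k$.

\begin{lemma}\label{lem:plant}
For every $k$-step client there are $\delta>0$, numbers $\bar a_{ji}$ and a vector $d\in D$ with the following property. Let $G_1,\dots,G_k$ be symmetric operators on $E$ with $0\preceq G_j\preceq(L-1)I$, and let $x^*\in E$ satisfy $\norm{x^*}\le\delta$. Then there is $f\in\F(\R^n)$ for which the vectors $v_j=P_Ey_j$ and $g_j=P_E\nabla f(y_j)$, $j\le k$, of the run from $x$ satisfy:
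\begin{enumerate}
\item If $\norm x\le\delta$, then $g_j=(I+G_j)(v_j-x^*)$.
\item As $(x,x^*)\to0$, we have $a_{ji}\to\bar a_{ji}$ and $U_f(x)\to d$.
\item If the client is fixed-step, then for every $x\in E$ there are real numbers $\lambda_j,\chi_j$ with
\begin{equation}\label{eq:gradform}
g_j=\lambda_jv_j+\chi_j\big(G_j(v_j-x^*)-x^*\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We choose a reference run in $D$ with distinct queries, and insert the $j$-th Hessian near the $j$-th query by a slowly varying cutoff. The details are in Appendix~\ref{app:plant}.
\end{proof}

Part 1 is the case $\lambda_j=\chi_j=1$ of \eqref{eq:gradform}. Now take $x^*=0$ and write $H_j=I+G_j$. If $U_f$ is differentiable at $0$, parts 1 and 2 show that the compression of its Jacobian to $E$ is
\begin{equation}\label{eq:jac}
\mathcal J=\sum_{m=1}^k(-1)^{m-1}\sum_{i_1<\dots<i_m\le k}\bar a_{k+1,i_m}\bar a_{i_mi_{m-1}}\cdots\bar a_{i_2i_1}\,H_{i_m}\cdots H_{i_1}.
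\end{equation}
The Hessians appear only in the order in which they are visited. This already rules out exact conservatism.

\begin{proposition}\label{prop:exact}
Let $n\ge k+2$. If a fixed-step client has a conservative update $U_f$ for every $f\in\F(\R^n)$, then $U_f=b\nabla f$ for a constant $b$.
\end{proposition}

\begin{proof}
The matrix \eqref{eq:jac} is symmetric on an open set of tuples of symmetric matrices. Since it is a polynomial, it is symmetric for all such tuples. For $i<j\le k$, choose $H_i$ and $H_j$ that do not commute, and set the other matrices to zero. This gives $a_{k+1,j}a_{ji}=0$. Hence $y_j=x$ whenever $a_{k+1,j}\ne0$.
\end{proof}

\section{Ordered Hessians and Complex Curvature}\label{sec:ordered}

We now choose the Hessians. Assume $k<L$, and let $e$ be the first basis vector of $\C^{k+1}$.

\begin{definition}
A pair $(\xi,z)\in[0,\infty)\times\C$ is \emph{attainable} if there are $u_1,\dots,u_k\in\C^{k+1}$ with
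\begin{equation}\label{eq:gram}
u_j^\dagger e=\sqrt\xi,\qquad\norm{u_j}^2=L-1,\qquad u_j^\dagger u_i=(L-k)z^{j-i}-1\quad(i<j).
\end{equation}
\end{definition}

We will take $G_j=u_ju_j^\dagger$. The products $u_j^\dagger u_i$ with $i>j$ involve $\bar z$, but a client that visits the Hessians in order never encounters them. Its response is therefore holomorphic in $z$.

\begin{lemma}\label{lem:attain}
Let $|z|<1$, and let $A(z)$ be the Hermitian $k\times k$ matrix with $A(z)_{ji}=z^{j-i}$ for $j\ge i$. Then
\begin{equation}\label{eq:kms}
A(z)\succeq\frac{\one\one^\dagger}{N(z)},\qquad\text{where}\quad N(z):=1+(k-1)\frac{|1-z|^2}{1-|z|^2}.
\end{equation}
Moreover, $(\xi,z)$ is attainable whenever $0\le\xi\le(L-k)/N(z)$.
\end{lemma}

\begin{proof}
We use the standard factorization of an autoregressive covariance matrix. Let $B$ have ones on the diagonal, $-z$ directly below it, and zeros elsewhere. Then
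\[
BA(z)B^\dagger=\operatorname{diag}(1,1-|z|^2,\dots,1-|z|^2),\qquad B\one=(1,1-z,\dots,1-z).
\]
Thus $A(z)\succ0$ and $\one^\dagger A(z)^{-1}\one=N(z)$, and \eqref{eq:kms} follows from the Cauchy--Schwarz inequality. For $\xi$ in the stated range, the matrix
\[
\big((L-k)A(z)-\xi\one\one^\dagger\big)+\big(kI-\one\one^\dagger\big)
\]
is positive semidefinite. Its entries are therefore $w_j^\dagger w_i$ for some $w_1,\dots,w_k\in\C^k$. The vectors $u_j=(\sqrt\xi,w_j)$ satisfy \eqref{eq:gram}.
\end{proof}

The point $(\xi,z)=(-1,0)$ is not attainable. Formally, it corresponds to $G_j=-1$, and so to a loss with no curvature, on which no client moves. We keep track of this point by defining
\[
\cP_t:=\big\{p\in\R[\xi,z]:\ \deg_\xi p\le t,\ \ \deg_zp\le t(k-1),\ \ p(-1,0)=0\big\}.
\]
In particular, $\cP_0=\{0\}$. The next lemma expresses our main observation.

\begin{center}
\textit{A round of local training raises the degree in $\xi$ by at most one, however large $k$ is.}
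\end{center}

\begin{lemma}\label{lem:round}
Fix $p\in\cP_t$ and real numbers $a_{ji},\lambda_j,\chi_j$. There is $\hat p\in\cP_{t+1}$ such that, for every attainable $(\xi,z)$ and vectors as in \eqref{eq:gram}, the recursion
\[
v_j=p(\xi,z)\,e-\sum_{i<j}a_{ji}g_i,\qquad g_j=\lambda_jv_j+\chi_j\big(u_ju_j^\dagger(v_j-e)-e\big)
\]
gives $e^\dagger(v_1-v_{k+1})=\hat p(\xi,z)$. If $t=0$, then $\hat p=F(0)+\xi F(z)$ for a real polynomial $F$.
\end{lemma}

\begin{proof}
For $0\le j\le k$, let $\mathcal M_j$ be the real vector space of formal expressions
\[
p_0\,e+\sqrt\xi\,\sum_{i=1}^jp_i\,u_i,\qquad p_0,\dots,p_j\in\R[\xi,z],
\]
subject to three conditions. Every $p_i$ has degree at most $t$ in $\xi$. The degree in $z$ is at most $t(k-1)$ for $p_0$, and at most $t(k-1)+i-1$ for $p_i$ with $i\ge1$. Finally, $p_0=p_1+\dots+p_j$ at the point $(-1,0)$. These spaces increase with $j$, and $v_1=pe\in\mathcal M_0$.

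Suppose that $g_1,\dots,g_{j-1}\in\mathcal M_{j-1}$. Then $v_j\in\mathcal M_{j-1}$, say with coefficients $p_0,\dots,p_{j-1}$. By \eqref{eq:gram}, we have $u_j^\dagger(v_j-e)=\sqrt\xi\,q$, where
\[
q=p_0-1+\sum_{i=1}^{j-1}p_i\big((L-k)z^{j-i}-1\big).
\]
Here $\deg_\xi q\le t$, $\deg_zq\le t(k-1)+j-1$ and $q(-1,0)=-1$. Hence $-e+\sqrt\xi\,q\,u_j\in\mathcal M_j$, and so $g_j\in\mathcal M_j$.

By induction, $v_1-v_{k+1}\in\mathcal M_k$. If its coefficients are $p_0,\dots,p_k$, then its first coordinate is $\hat p=p_0+\xi(p_1+\dots+p_k)$, which lies in $\cP_{t+1}$. When $t=0$, the sum $F=p_1+\dots+p_k$ depends only on $z$, and $p_0$ is the constant $F(0)$.
\end{proof}

Next, we connect the attainable pairs to $(-1,0)$ by an analytic curve on which only $\xi$ has a pole. The resulting estimate is of Bernstein--Walsh type. Lower bounds from polynomial approximation on complex spectra were used for smooth games by \citet{azizian2020}.

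\begin{lemma}\label{lem:approx}
For every $T\ge1$, there are $m\le2T(k+1)+1$ attainable pairs $(\xi_\nu,z_\nu)$ and weights $\pi_\nu>0$ summing to $1$ such that
\[
\sum_{\nu=1}^m\pi_\nu\,|1-p(\xi_\nu,z_\nu)|^2\ \ge\ \rho_k(L)^{2t}\qquad\text{for all }t\le T\text{ and }p\in\cP_t.
\]
\end{lemma}

\begin{proof}
Let $\sigma=\sqrt{L+k(k-1)}/L$. Then $L^2(1-\sigma^2)=(L-k)(L+k-1)>0$, and $\rho_k(L)=(1-\sigma)/(1+\sigma)$. For $\re s\ge0$, define
\[
\xi(s)=\frac{1-\sigma^2}{\sigma^2-s^2},\qquad z(s)=\frac{L(1-s)}{L(1+s)+2(k-1)}.
\]
Note that $(\xi(1),z(1))=(-1,0)$.

We claim that $(\xi(s),z(s))$ is attainable when $s=\ii\omega$ with $\omega\in\R$. If $k=1$, then $z$ plays no role in \eqref{eq:gram}, and the claim holds because $0\le\xi(\ii\omega)\le L-1$. If $k\ge2$, then $|z(\ii\omega)|<1$ and
\[
N(z(\ii\omega))=1+\frac{(k-1)^2+L^2\omega^2}{L+k-1}=\frac{L^2(\sigma^2+\omega^2)}{L+k-1}.
\]
Thus $\xi(\ii\omega)=(L-k)/N(z(\ii\omega))$, and Lemma~\ref{lem:attain} applies.

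For $p\in\cP_t$, write $q(s)=1-p(\xi(s),z(s))$, so that $q(1)=1$. The only possible pole of $q$ in the closed right half-plane is at $\sigma$, and its order is at most $t$. Hence
\[
h(s)=q(s)\Big(\frac{s-\sigma}{s+\sigma}\Big)^t
\]
is bounded and holomorphic there, and $|h|=|q|$ on the imaginary axis. By the Poisson formula and Jensen's inequality,
\begin{equation}\label{eq:poisson}
\rho_k(L)^{2t}=|h(1)|^2\le\int_\R|q(\ii\omega)|^2\,\frac{d\omega}{\pi(1+\omega^2)}.
\end{equation}

It remains to discretize. For $p\in\cP_T$, the functions $q$ have a common denominator of degree $T(k+1)$ with no imaginary roots, and numerators of at most that degree. The functions $|q(\ii\omega)|^2$ therefore lie in a space of bounded functions that has dimension $2T(k+1)+1$ and contains the constants. By Richter's theorem \citep{richter1957}, integration against a probability measure agrees, on any $d$-dimensional space of integrable functions, with a positive combination of at most $d$ point evaluations. We apply this to \eqref{eq:poisson}.
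\end{proof}

\section{Optimal Convergence Rates in Federated Learning}\label{sec:rates}

We can now answer Question~\ref{q:rounds}.

\begin{theorem}\label{thm:main}
Let $1\le k<\kappa$, $T\ge1$, $n\ge6T(k+1)^2$ and $0<\rho<\rho_k(\kappa)$. For every admissible pair of a $k$-step client and a server on $\R^n$, there are $f_1,f_2\in\F(\R^n)$ such that the minimizer $x^*$ of $f_{avg}$ satisfies $V_s(x^*)=0$, $x^*\ne x_0$, and
\[
\norm{x_t-x^*}\ \ge\ \rho^{\,t}\,\norm{x_0-x^*}\qquad\text{for all }t\le T.
\]
\end{theorem}

\begin{proof}
Choose $L\in(k,\kappa)$ with $\rho_k(L)\ge\rho$, and rescale as in \eqref{eq:normal}. After a translation, $x_0=0$.

\emph{The losses.} Take the pairs and weights of Lemma~\ref{lem:approx}, with vectors $u_j^\nu$ as in \eqref{eq:gram}. Decompose
\[
E=(\C^{k+1})^m\oplus Y,\qquad(\C^{k+1})^m=X\oplus W,
\]
where $X\cong\C^m$ consists of the first coordinates of the $m$ blocks. Our bound on $n$ gives $\dim Y\ge T$. Let $G_j$ act as $u_j^\nu(u_j^\nu)^\dagger$ on block $\nu$, and as $0$ on $Y$. For a scale $r\in(0,\delta]$ and a polynomial $p$, define
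\[
[p]:=\big(r\sqrt{\pi_\nu}\,p(\xi_\nu,z_\nu)\big)_{\nu=1}^m\in X,\qquad X_t:=\{[p]:p\in\cP_t\},\qquad x^*:=[1].
\]
Then $\norm{x^*}=r$, and Lemma~\ref{lem:approx} gives
\begin{equation}\label{eq:dist}
\operatorname{dist}(x^*,X_t\oplus Y)\ge\rho^{\,t}r\qquad(t\le T).
\end{equation}

Let $f$ be the loss from Lemma~\ref{lem:plant}. Let $R$ be the reflection that equals $I$ on $X\oplus Y$ and $-I$ on $D\oplus W$. We give the two clients the losses $f$ and $f\circ R$. Their server vector field is $V(x)=\frac12\big(U_f(x)+RU_f(Rx)\big)$, so
\begin{equation}\label{eq:project}
V(x)=P_{X\oplus Y}U_f(x)\qquad\text{for }x\in X\oplus Y.
\end{equation}
In the run from $x^*$, part 1 of Lemma~\ref{lem:plant} shows inductively that $v_j=x^*$ and $g_j=0$. Hence $U_f(x^*)$ and $\nabla f(x^*)$ both lie in $D$. It follows that $V(x^*)=0$ and $\nabla f_{avg}(x^*)=\frac12(I+R)\nabla f(x^*)=0$.

Our final losses will be rotations of these two, with server vector field $QVQ^\top$ and minimizer $Qx^*$ for an orthogonal matrix $Q$.

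\emph{The scale.} If the client is fixed-step, we take $r=\delta$ and call every point \emph{allowed}. Otherwise, the allowed points are those of norm at most $\delta$. By part 2 of Lemma~\ref{lem:plant}, $V(x)\to\frac12(d+Rd)=0$ as $(x,r)\to0$. The server is stable in this case, so induction on $t$ shows that $x_t\to0$ as $r\to0$, uniformly in $Q$. We fix $r$ so small that $x_0,\dots,x_T$ are allowed for every $Q$.

\emph{One round.} Let $x=[p]+y$ be allowed, where $p\in\cP_t$ and $y\in Y$. In both cases, the run on $f$ from $x$ satisfies \eqref{eq:gradform}. The numbers $a_{ji},\lambda_j,\chi_j$ may depend on $x$, but they are real and are shared by all blocks. After division by $r\sqrt{\pi_\nu}$, block $\nu$ follows the recursion of Lemma~\ref{lem:round}. On $Y$, every $v_j$ and $g_j$ is a multiple of $y$. By \eqref{eq:project},
\begin{equation}\label{eq:chain}
V(x)\in X_{t+1}\oplus\R y.
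\end{equation}

\emph{The rotation.} We finish with the resisting oracle of \citet{nemirovski1983}. We claim that some $Q$ satisfies $Q^\top x_t\in X_t\oplus Y$ for all $t\le T$. Any $Q$ works for $t=0$. Suppose that $Q$ works up to time $t<T$, and let
\[
K=X_{t+1}\oplus\operatorname{span}\{P_YQ^\top x_1,\dots,P_YQ^\top x_t\}.
\]
By \eqref{eq:chain}, $K$ contains $Q^\top x_l$ and $V(Q^\top x_l)$ for all $l\le t$. If $O$ is orthogonal and fixes $K$ pointwise, then replacing $Q$ by $QO$ changes none of the updates received at $x_0,\dots,x_t$. It therefore leaves $x_0,\dots,x_{t+1}$ unchanged. Since $\dim Y>t$, the space $Y\cap K^\perp$ is nonzero. Choose $O$ so that $O^\top$ maps $P_{K^\perp}Q^\top x_{t+1}$ into this space. Then $QO$ works up to time $t+1$, which proves the claim.

For this $Q$, \eqref{eq:dist} gives $\norm{x_t-Qx^*}\ge\rho^{\,t}r=\rho^{\,t}\norm{x_0-Qx^*}$ for all $t\le T$.
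\end{proof}

Let $T^*(k,\kappa,\varepsilon)$ be the least $T$ such that, in every dimension, some admissible pair with a $k$-step client guarantees $\norm{x_T-x^*}\le\varepsilon\norm{x_0-x^*}$ for all losses in $\F(\R^n)$ that are unbiased for that client.

\begin{corollary}\label{cor:rounds}
For $1\le k\le\kappa/2$ and $0<\varepsilon\le1/2$,
\[
T^*(k,\kappa,\varepsilon)=\Theta\Big(\min\Big\{\sqrt\kappa,\ \frac\kappa k\Big\}\log\frac1\varepsilon\Big),
\]
with absolute constants. The same is true if the guarantee is required for all losses in $\F(\R^n)$, with $x^*$ ranging over the zeros of $V_s$.
\end{corollary}

\begin{proof}
Let $\sigma=\sqrt{\kappa+k(k-1)}/\kappa$. Since $\sigma^2\le1/2$, we have
\[
\log(1/\rho_k(\kappa))=2\operatorname{artanh}\sigma\le3\sigma\le3\sqrt2\,\max\{\kappa^{-1/2},k/\kappa\}.
\]
Theorem~\ref{thm:main} now gives the lower bound in both versions.

The upper bounds are known, and hold for all losses. For \fedsgd, $V_s=\nabla f_{avg}$, and Nesterov's method with restarts halves the distance to $x^*$ every $O(\sqrt\kappa)$ rounds \citep{nesterov2003}. For \fedavg{} with $\gamma=2/(\alpha+\beta)$, the map $I-V_s$ is a contraction with factor $((\kappa-1)/(\kappa+1))^k\le e^{-2k/\kappa}$ \citep{malinovskiy2020}.
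\end{proof}

If $k/\sqrt\kappa\to\infty$ and $k/\kappa\to0$, then $\log(1/\rho_k(\kappa))=(2+o(1))k/\kappa$. This is the exponent of \fedavg{} in the proof above. In this range, no admissible use of momentum, line search or inexact proximal steps improves even its leading constant.

\citet{arjevani2015} proved that minimizing $f_{avg}$ can require order $\sqrt\kappa\log(1/\varepsilon)$ rounds, with no limit on local computation. That result does not cover a method whose target is its own fixed point, or losses that are promised to be unbiased. Indeed, \fedavg{} beats it in both settings once $k\gg\sqrt\kappa$. For homogeneous stochastic problems, \citet{woodworth2021} also found that the better of two simple baselines is nearly optimal. The obstruction there is gradient noise, whereas our gradients are exact.

We stress that Theorem~\ref{thm:main} uses heterogeneity. In our construction, the client gradients at $x^*$ can be much larger than $\beta\norm{x_0-x^*}$. Some heterogeneity is necessary: if the clients share a minimizer, then $O(\sqrt\kappa)$ accelerated local steps halve the error in one round. The theorem also does not exclude faster convergence to a neighborhood of $x^*$ whose radius grows with heterogeneity.

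\section{Conservatism and Conditioning}\label{sec:angle}

We turn to Question~\ref{q:angle}. A real matrix is symmetric exactly when its numerical range is real. This suggests the following relaxation of conservatism.

\begin{definition}
Let $0\le\theta<\pi/2$. A client has \emph{angle at most $\theta$} on $\R^n$ if, for every $f\in\F(\R^n)$, the field $U_f$ is differentiable and its Jacobians have numerical range in $\Sigma_\theta:=\{\zeta\ne0:|\arg\zeta|\le\theta\}$. Its \emph{condition number} is
\[
\sup_{f\in\F(\R^n)}\ \frac{\sup_x\norm{J(U_f)(x)}}{\inf_x\min_{\norm v=1}\re v^\dagger J(U_f)(x)v}.
\]
\end{definition}

For example, \fedsgd{} has angle $0$ and condition number $\kappa$.

\begin{theorem}\label{thm:angle}
Let $0\le\theta<\pi/2$ and $\tau=2\theta/\pi$.
\begin{enumerate}
\item If $n\ge3k+3$ and $k\le(1-\tau)^2\kappa/32$, then every $k$-step client with angle at most $\theta$ has condition number at least $\kappa/(8k^\tau)$.
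\item For all $k$ and $n$, there is a fixed-step $k$-step client with angle at most $\theta$ and condition number at most $4(1+\kappa/k^\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove part 1 here and part 2 in Appendix~\ref{app:fractional}. Choose $L\in(\kappa-k,\kappa)$, so that $L>k$, and rescale as in \eqref{eq:normal}. Write $E=\C^{k+1}\oplus Y$ with $Y\ne\{0\}$. For attainable $(\xi,z)$, apply Lemma~\ref{lem:plant} with $x^*=0$ and $G_j=u_ju_j^\dagger\oplus0$.

In Lemma~\ref{lem:round}, take $p=0$, $a_{ji}=\bar a_{ji}$ and $\lambda_j=\chi_j=1$. Then $v_1-v_{k+1}=-\mathcal Je$, with $\mathcal J$ as in \eqref{eq:jac}. Hence there is a real polynomial $F$ such that
\[
e^\dagger\mathcal Je=F(0)+\xi F(z)\in\Sigma_\theta\qquad\text{for all attainable }(\xi,z).
\]
When $\xi=0$, every $H_j$ fixes $e$. This shows that $F(0)>0$, and that $\mathcal J$ acts on $Y$ as the scalar $F(0)$.

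Put $w=(1+z)/(1-z)$, $\Phi(w)=F(z)/F(0)$ and $c=(L-k)/(2k)$. Then $N(z)=1+(k-1)/\re w$. By Lemma~\ref{lem:attain},
\begin{equation}\label{eq:sector}
1+cs\,\Phi(w)\in\Sigma_\theta\qquad\text{whenever }0<s\le k\text{ and }\re w\ge s.
\end{equation}
In particular, $Z(w):=\sqrt{1+cw\Phi(w)}$ is positive for $w\in[1,k]$. For $w=s=k$, a single Jacobian has both $F(0)$ and $F(0)Z(k)^2$ in its numerical range. The condition number is therefore at least $Z(k)^2$.

Apply the Schwarz--Pick lemma to $(1+cs\Phi)^{1/\tau}$, which maps $\{\re w>s\}$ into the right half-plane. For real $w>s$, we obtain
\[
cs\,|\Phi'(w)|\le\tau\,\frac{1+cs\Phi(w)}{w-s}.
\]
This also holds when $\tau=0$, because \eqref{eq:sector} then forces $\Phi$ to be constant. For $w\in[1,k]$, choose $s=w/(1+Z(w))$. Then $1+cs\Phi(w)=Z$ and $w-s=sZ$, so $cw^2|\Phi'(w)|\le\tau(1+Z)^2$. With $Z_*=(1+\tau)/(1-\tau)$, it follows that
\[
2wZZ'=cw\Phi+cw^2\Phi'\ge Z^2-1-\tau(1+Z)^2=(1-\tau)(1+Z)(Z-Z_*).
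\]
Now $Z(1)^2=(L+k)/(2k)\ge\kappa/(2k)$, so our assumption on $k$ gives $Z(1)\ge2Z_*$. Hence $Z$ stays above $Z_*$ on $[1,k]$, and $wZ'\ge\frac{1-\tau}2(Z-Z_*)$ there. Integrating, we find $Z(k)\ge\frac12Z(1)k^{(1-\tau)/2}$. Thus $Z(k)^2\ge\kappa/(8k^\tau)$.
\end{proof}

The exponent $2\theta/\pi$ is the one in the gain--phase relation of \citet{bode1945} for causal filters. The order of the client's queries plays the role of causality. Earlier work traded conditioning against the bias of the fixed point, for quadratic losses and proximal updates \citep{charles2021tradeoffs,wang2026}. Updates on quadratics and exact proximal updates are conservative, so the trade-off in Theorem~\ref{thm:angle} does not arise for them.

\section{Summary and Open Problems}

A stateless client can be made to meet prescribed Hessians in a prescribed order (Section~\ref{sec:plant}). For one family of Hessians, this order makes its response holomorphic in one parameter and affine in the other (Section~\ref{sec:ordered}). This yields the optimal round complexity of admissible pairs (Section~\ref{sec:rates}) and the optimal trade-off between angle and conditioning (Section~\ref{sec:angle}). We close with some questions that our arguments leave open.

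\subsection{The Geometric Perspective}

Our hard losses have Hessians that turn along each client's trajectory. If the total amount of turning is bounded, how does the round complexity move from the conservative rate toward that of Corollary~\ref{cor:rounds}?

\subsection{The Optimization Perspective}

We do not know whether Theorem~\ref{thm:main} extends to randomized methods, to coordinatewise client optimizers, or to adaptive clients paired with servers that are not stable. It would also be useful to find the optimal rate under a given bound on heterogeneity, and to learn how much client state is needed for the two gains to multiply.

\appendix

\section{Detailed Proofs}

\subsection{Proof of Lemma~\ref{lem:plant}}\label{app:plant}

\begin{proof}
Fix $\eta>0$ with $\alpha\le1-3\eta$ and $L+3\eta\le\beta$.

\emph{A reference run.} Consider runs from $0$ in $D\cong\R^k$. A \emph{transcript} of length $j$ is a list of $j$ pairs of a value and a gradient. It determines $y_1,\dots,y_{j+1}$. Call it \emph{good} if:
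\begin{enumerate}
\item[(a)] its gradients are linearly independent;
\item[(b)] the rows $a_1,\dots,a_{j+1}$ are evaluated inside their open sets of continuity;
\item[(c)] it is produced by a loss $\frac12\norm y^2+\phi(y)$, with $\phi$ smooth and $\sup\norm{\nabla^2\phi}<\eta$.
\end{enumerate}
The empty transcript is good. Suppose that we have a good transcript of length $j<k$. The points $y_1,\dots,y_{j+1}$ are distinct, because their rows are distinct and (a) holds. By (b), they vary continuously with the transcript.

Append the true value and gradient at $y_{j+1}$. Every transcript close enough to the result satisfies (c). Indeed, we can correct the value and gradient at each perturbed query by adding to $\phi$ a small affine function times a fixed bump function that equals $1$ near that query. Among these nearby transcripts, those satisfying (a) form a nonempty open set. On that set, the map to values and Gram matrices is open, so its image meets the continuity set of $a_{j+2}$. This gives a good transcript of length $j+1$.

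Fix a good transcript of length $k$. Let $\phi$ be its function, $c_1,\dots,c_k\in D$ its queries, $\bar a_{ji}$ its coefficients, and $d$ its output. Let $\Delta>0$ be a lower bound on the distances between distinct queries.

\emph{The loss.} Fix a smooth function $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0<r_0<\Delta/2$ and $0<\mu\le1$, let $\chi(r)=\psi(\mu\log(r/r_0))$, with $\chi(0)=1$. Then $\chi=1$ near $0$, $\chi=0$ beyond $r_0$, and $|r\chi'|+|r^2\chi''|=O(\mu)$. Extend each $G_j$ by zero on $D$, and define
\begin{equation}\label{eq:loss}
f(y)=\tfrac12\norm y^2+\phi(P_Dy)+\sum_{j=1}^k\chi(\norm{y-c_j})\Big(\tfrac12\langle y,G_jy\rangle-\langle(I+G_j)x^*,y\rangle\Big).
\end{equation}
The terms of the sum have disjoint supports, and the $j$-th bracket is unchanged when $y$ is replaced by $y-c_j$. The part of the $j$-th term that does not involve $x^*$ therefore has gradient $O(Lr_0)$ and Hessian $\chi G_j+O(L\mu)$, with absolute constants. Fix $\mu$ so that this Hessian error is at most $\eta$. The part that involves $x^*$ has gradient and Hessian $O(\norm{x^*})$, with constants depending only on $L$ and $\chi$. Thus, for any $r_0$ and all small enough $\delta$, we have $(1-3\eta)I\preceq\nabla^2f\preceq(L+3\eta)I$. Hence $f\in\F(\R^n)$.

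\emph{Parts 1 and 2.} When $x^*=0$, the sum in \eqref{eq:loss} and its gradient vanish on $D$, so the run from $x=0$ is the reference run. In general, the value and gradient of $f$ at a point $y$ near $c_j$ differ from the reference answers by $O(\norm{y-c_j}+\norm{x^*})$, uniformly in the $G_j$. By (b) and induction on $j$, we get $a_{ji}\to\bar a_{ji}$, $y_j\to c_j$ for $j\le k$, and $U_f(x)\to d$ as $(x,x^*)\to0$. This is part 2. For small $\delta$, each $y_j$ lies in the open ball around $c_j$ on which the cutoff equals $1$. This gives part 1.

\emph{Part 3.} Suppose that the client is fixed-step and $x\in E$. The points $P_Dy_j$ follow the recursion of the reference run, except that each gradient is perturbed by the $D$-component of the gradient of the sum in \eqref{eq:loss}. We make this perturbation uniformly small by choosing first $r_0$ and then $\delta$. We can thus ensure that $\norm{P_Dy_j-c_j}<\Delta/2$ for all $j\le k$ and all $x\in E$. Then $\norm{y_j-c_i}>r_0$ for $i\ne j$, so only the $j$-th term of the sum can contribute at $y_j$. The $E$-component of the gradient of its cutoff is a real multiple of $P_Ey_j$. This gives \eqref{eq:gradform} with $\chi_j=\chi(\norm{y_j-c_j})$.
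\end{proof}

\subsection{Proof of Part 2 of Theorem~\ref{thm:angle}}\label{app:fractional}

\begin{proof}
If $\tau=0$ or $k=1$, we use \fedsgd. Otherwise, rescale so that $\beta=1$, let $\lambda=1-1/k$, and define weights $m_l$ by $(1-\lambda z)^{-\tau}=\sum_{l\ge0}m_lz^l$. These are damped weights of a discrete fractional integral \citep{lubich1986}. The client is
\[
y_j=x-\sum_{i<j}m_{j-i}\nabla f(y_i)\quad(j\le k),\qquad U_f(x)=\sum_{j=1}^k\nabla f(y_j).
\]
Let $M$ be the lower triangular $k\times k$ matrix with $M_{ji}=m_{j-i}$, acting on $k$-tuples of vectors. Its inverse is the lower triangular Toeplitz matrix with symbol $(1-\lambda z)^\tau$.

Fix $f$, $x$ and $v\in\C^n$, and write $J=J(U_f)(x)$. Let $v_j=J(y_j)(x)v$ and $g_j=\nabla^2f(y_j)v_j$. Put $b_j=v_j-g_j$ and $h=Mg$. Differentiating the recursion gives $v=b_j+h_j$ for every $j$, and $Jv=\sum_jg_j$. Hence
\begin{equation}\label{eq:energy}
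v^\dagger Jv=b^\dagger g+h^\dagger M^{-1}h.
\end{equation}
Since $\kappa^{-1}I\preceq\nabla^2f\preceq I$, the first term is real and at least $\norm b^2/\kappa$. By Parseval's identity, the second is $\norm h^2$ times an average of $(1-\lambda z)^\tau$ over the unit circle, with respect to some probability measure. These values lie in $\Sigma_\theta$. By concavity of $\log\cos$, they also satisfy
\[
\re\big((1-\lambda z)^\tau\big)\ge\big(\re(1-\lambda z)\big)^\tau\ge k^{-\tau}.
\]
Since $\sqrt k\,\norm v\le\norm b+\norm h$, we obtain
\begin{equation}\label{eq:lower}
\re v^\dagger Jv\ge\frac{\norm b^2}\kappa+\frac{\norm h^2}{k^\tau}\ge\frac{k\,\norm v^2}{\kappa+k^\tau}.
\end{equation}
Together with \eqref{eq:energy}, this shows that the client has angle at most $\theta$.

To bound $\norm J$, note that $m_l=\mathbb E[t^l]$, where $t/\lambda$ has the $\mathrm{Beta}(\tau,1-\tau)$ distribution. Thus $M+M^\top=I+\mathbb E[A(t)]$. Since $k(1-t)\ge1$, we have $N(t)\le2k(1-t)$. Also, $\mathbb E[1/(1-t)]=(1-\lambda)^{-\tau}=k^\tau$. By \eqref{eq:kms},
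\[
\tfrac12(M+M^\top)\succeq\tfrac14k^{\tau-1}\one\one^\top.
\]
Now \eqref{eq:energy} gives $\re v^\dagger Jv\ge\re g^\dagger Mg\ge\frac14k^{\tau-1}\norm{Jv}^2$, so $\norm J\le4k^{1-\tau}$. Combining this with \eqref{eq:lower}, the condition number is at most $4(1+\kappa/k^\tau)$.
\end{proof}

\end{document}
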